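\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sg}[1]{\langle #1\rangle}

\title{A Henneberg theorem for rigid and persistent formations in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the plane, the minimally rigid graphs are those built from an edge by two local operations. We prove a theorem of the same kind for generic rigidity in three dimensions. We give six operations that always preserve minimal rigidity, each involving at most five existing vertices and adding one or two new ones. Every minimally rigid graph with at least three vertices is built from a triangle by a single sequence of them. No step requires a rigidity test, or a second rigid graph as the classical double V-replacement does. The proof relies on the rank formula that follows from the work of Clinch, Jackson and Tanigawa and a recent preprint of Jackson and Tanigawa. We deduce that directed versions of the operations, together with edge reversals, build all minimally persistent three-dimensional formations with at least three agents. We also obtain a constructive characterization of edge-optimal persistent mergings.
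\end{abstract}

\maketitle

\section{Introduction}

A group of autonomous agents can hold its shape by maintaining some of the distances between its members. For agents in generic position, whether these distances suffice depends only on the graph that they form, which is then called \emph{rigid}. When each distance is the responsibility of a single agent, the graph is directed and the relevant property is \emph{persistence} \cite{HADB,YHFAB}. A designer would like to assemble such graphs by a few local operations that can never produce a wrong structure and that miss no optimal one.

In the plane this is possible. Two operations going back to Henneberg \cite{Hen} generate the minimally rigid graphs \cite{TW}, and their directed versions, with edge reversals, generate the minimally persistent graphs \cite{HFYAB}. Hendrickx, Yu, Fidan and Anderson \cite{HYFA} studied the merging of persistent formations in two and three dimensions, and proposed to build all optimal mergings along these lines. A meta-formation may consist of single agents. In three dimensions their programme therefore contains the problem of finding a Henneberg theorem for minimally rigid graphs.

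The difficulty comes from the vertices of degree five. Tay and Whiteley \cite{TW} showed that such a vertex always results from an \emph{X-replacement} or a \emph{double V-replacement}, and conjectured that both preserve minimal rigidity. Clinch, Jackson and Tanigawa proved the corresponding statement for the cofactor matroid \cite{CJT1}, and found the rank function of that matroid \cite{CJT2}. By the recent theorem of Jackson and Tanigawa \cite{JT}, these results hold for generic rigidity in $\R^3$. A deterministic polynomial-time rigidity test has followed \cite{DT}.

These results do not yet give a construction sequence. A double V-replacement takes \emph{two} smaller graphs, both of which must be known to be minimally rigid. The resulting derivation is a tree, for which the immediate bound on the size is exponential. If only one of the two graphs is kept, the operation can destroy rigidity, and whether it does depends on arbitrarily distant parts of the graph. Whiteley's vertex splitting \cite{W90} is always safe and generates the triangulated spheres. To our knowledge, however, no finite list of safe local operations was known to generate all minimally rigid graphs.

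In this paper we give such a list (Theorem \ref{thm:main}). It consists of the two Henneberg operations, the X-replacement, one case of vertex splitting, and two operations that insert a pair of adjacent vertices. The construction can also start from any minimally rigid subgraph with at least three vertices and leave it untouched. We do not try to remove a prescribed vertex of degree five. We show instead that obstructions to its removal force large degrees at some of its neighbours. A discharging argument then shows that, if no vertex could be removed, the average degree would be at least six. The main step is Lemma \ref{lem:clean}, which prevents many vertices from being obstructed at the cost of the same few edges.

Section \ref{sec:review} recalls the facts that we use. Section \ref{sec:rigid} describes the operations and proves the main theorem, and Section \ref{sec:pers} applies it to persistent formations and meta-formations. Concluding remarks are in Section \ref{sec:concl}. One case analysis is deferred to the Appendix.

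\section{Review of Rigidity and Persistence}\label{sec:review}

\subsection{Rigidity}

Graphs are finite and simple, and are identified with their edge sets when convenient. Rigidity means generic rigidity in $\R^3$. We write $N(v)$ for the set of neighbours of $v$, and $K(X)$ for the set of all pairs in $X$. If $A$ is a set of pairs, $A-v$ is obtained by deleting all pairs at $v$, and $A-vw$ by deleting only the pair $vw$.

The rows of a generic rigidity matrix define a matroid on $K(V)$, with rank function $r$ and closure $\cl$; see \cite{GSS}. A graph on $|V|\ge3$ vertices is \emph{minimally rigid} if it is a base, that is, an independent set of $3|V|-6$ edges. The rank of $B$ \emph{over} $A$ is $r(A\cup B)-r(A)$, and independence over $A$ is defined accordingly. Over $A$, a pair is \emph{implied} if it belongs to $\cl(A)$. Two pairs that are not implied are \emph{parallel} if together they have rank one. A \emph{flat} is a closed set of pairs.

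We use the following standard facts, mostly without mention. Circuits are 2-connected and have minimum degree at least four. In a flat, a vertex joined to three vertices of a clique is joined to the whole clique. If two cliques $X,Y$ of a flat share two vertices, then $K(X\cup Y)$ has rank at most one over the flat. Finally, suppose that $U,S$ are disjoint and that all pairs of $A$ meeting $U$ lie in $U\cup S$. For every pair $g$ disjoint from $U$,
\begin{equation}\label{eq:glue}
g\in\cl(A)\quad\Longrightarrow\quad g\in\cl\bigl((A-U)\cup K(S)\bigr).
\end{equation}
Indeed, $K(U\cup S)$ is spanned by a graph obtained from $K(S)$ by successively adding vertices of degree at most three.

A \emph{cluster} of a flat is a maximal clique with at least five vertices. A pair of the flat is \emph{bare} if it lies in no cluster. The next theorem was proved for the cofactor matroid in \cite{CJT2}. That matroid is the rigidity matroid by \cite{CJT1,JT}.

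\begin{thm}[\cite{CJT1,CJT2,JT}]\label{thm:dress}
Let $F$ be a flat. No circuit contained in $F$ has a bare pair, and
\[
r(F)=|F^{\rm bare}|+\sum_X(3|X|-6)-\sum_g(m(g)-1).
\]
Here $F^{\rm bare}$ is the set of bare pairs, $X$ ranges over the clusters, $g$ ranges over the other pairs of $F$, and $m(g)$ is the number of clusters containing $g$.
\end{thm}

In particular, a bare pair of $\cl(A)$ belongs to $A$ and to no circuit of $A$. We need the formula only through its effect at one vertex. Rank contributions of single vertices are also studied in \cite{JJV}.

\begin{lem}\label{lem:vertex}
Let $F=\cl(A)$, let $S$ be the set of neighbours of $x$ in $A$, and let $j$ be the number of bare pairs of $F$ at $x$. If $|S|\le5$, then $x$ lies in at most two clusters. Moreover:

(i) If $x$ lies in one cluster, then $j\le|S|-3$.

(ii) If $x$ lies in two clusters, then $|S|=5$ and $j=0$. The clusters share a second vertex, and each contains two or three vertices of $S$.
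\end{lem}

\begin{proof}
Since $\binom k2-(3k-6)=\binom{k-3}2$, Theorem \ref{thm:dress} says that $r(F)=|F|-\sum_X\binom{|X|-3}2$. Apply this to $F$ and to the flat $F-x$. Suppose that $x$ lies in $m$ clusters, and let $\sigma$ be the sum of $m(g)-1$ over the pairs at $x$ in these clusters. Then
\[
|S|\ \ge\ r(F)-r(F-x)=\deg_F(x)-\sum_{X\ni x}(|X|-4)=j+3m-\sigma.
\]
This gives (i).

Let $m\ge2$. A graph is independent in $\R^2$ if and only if its cone is independent in $\R^3$ \cite{W83}. So $F$ induces a flat of the planar rigidity matroid on the $F$-neighbours of $x$, and the $m$ sets $Y=X-x$ are among its maximal cliques. A planar flat is the direct sum of its maximal cliques \cite{LY}. The union of our $m$ cliques has $\sum|Y|-\sigma$ vertices and is not rigid in the plane. Hence $\sum(2|Y|-3)\le2(\sum|Y|-\sigma)-4$, which gives $3m-\sigma\ge(3m+4)/2$.

It follows that $m=2$, $\sigma=1$, $j=0$ and $|S|=5$. The five pairs from $x$ to $S$ are independent over $F-x$, so neither cluster contains four of them. None is bare, so each cluster contains at least two.
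\end{proof}

The following consequence is a form of the X- and double V-replacement theorems of \cite{CJT1}.

\begin{lem}\label{lem:five}
(i) Suppose that $v$ has degree $k\le5$ in a circuit $C$, with set of neighbours $S$. Then $S+v$ is a clique of $\cl(C)$, and $K(S)$ has rank $k-4$ over $C-v$.

(ii) Suppose that $v$ has degree $k\le5$ in $G$ and that $G-v$ is independent. If $K(N(v))$ has rank at least $k-3$ over $G-v$, and no four neighbours of $v$ form a clique of $\cl(G-v)$, then $G$ is independent.
\end{lem}

\begin{proof}
The flat $\cl(C)$ has no bare pair, and is spanned by $C$ minus one edge at $v$. By Lemma \ref{lem:vertex}, all its pairs at $v$ lie in one cluster. Therefore $r((C-v)\cup K(S))+3=r(C)=r(C-v)+k-1$. This proves (i), and (ii) follows by applying (i) to a circuit of $G$.
\end{proof}

\subsection{Persistence}

In a directed formation, the tail of each edge maintains its distance to the head. We use the criterion of \cite{YHFAB}: a directed graph is \emph{minimally persistent} in $\R^3$ if and only if it is minimally rigid and all its out-degrees are at most three. A vertex of out-degree $k$ has $\max(0,3-k)$ degrees of freedom (DOFs).

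Let $G_1,G_2,\dots$ be disjoint persistent graphs, called \emph{meta-vertices}. Let $n_1,n_2,n_3$ count those with one, two, and at least three vertices. A \emph{merging} is a graph $G=\bigcup G_i\cup E_M$, where the edges of $E_M$ join different meta-vertices. These edges \emph{leave local DOFs} if no vertex is the tail of more of them than it has DOFs in its meta-vertex. A persistent merging is \emph{edge-optimal} if the removal of any edge of $E_M$ destroys persistence.

\begin{thm}[\cite{HYFA}]\label{thm:source}
A merging with at least three vertices is an edge-optimal persistent merging in $\R^3$ if and only if it is rigid, the edges of $E_M$ leave local DOFs, and $|E_M|=6n_3+5n_2+3n_1-6$.
\end{thm}

\section{Construction of Rigid 3D Formations}\label{sec:rigid}

\subsection{The operations}

In each of the following operations the named vertices are distinct.

\begin{itemize}
\item[(H0)] Add a vertex adjacent to three existing vertices.
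\item[(H1)] Delete an edge $ab$, and add a vertex adjacent to $a,b$ and two other vertices.
\item[(X)] Delete two edges $ab,cd$, and add a vertex adjacent to $a,b,c,d$ and one other vertex.
\item[(V)] Given four edges $ab,ac,as,at$, delete $ab$ and $ac$, and add a vertex adjacent to $a,b,c,s,t$.
\item[(T1)] Given a triangle $abc$ and a vertex $d$, delete the edges of the triangle. Add two adjacent vertices $v,e$, both adjacent to $a,b,c,d$.
\item[(T2)] Given a triangle $abc$ and an edge $df$, delete these four edges. Add two adjacent vertices $v,e$, both adjacent to $a,b,c,d$, and add the edge $ef$.
\end{itemize}

The first three operations are those of \cite{TW}, and (V) is a vertex splitting \cite{W90}.

\begin{thm}\label{thm:main}
Let $G$ be minimally rigid in $\R^3$, with at least three vertices.

(i) Each of the six operations transforms $G$ into a minimally rigid graph.

(ii) $G$ can be built from a triangle by a sequence of these operations.

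(iii) $G$ can be built by these operations from any of its minimally rigid subgraphs with at least three vertices, without deleting an edge of that subgraph.
\end{thm}

\begin{proof}[Proof of (i)]
The number of edges is correct, so we only check independence, using Lemma \ref{lem:five}(ii). This is immediate for (H0), (H1) and (X).

For (V), work over $G-ab-ac$. The pairs $ab,ac$ are independent, so the only possible implied clique on four neighbours is $\{b,c,s,t\}$. But the edges $as,at$ would then make $ab$ and $ac$ parallel.

For (T1) and (T2), let $G'$ be the new graph. Adding any two edges of the triangle to $G'-v$ gives a graph obtained from $G$ by (H1) or (X). So any two of $ab,ac,bc$ are independent over $G'-v$. Any four neighbours of $v$ contain one of these pairs, and Lemma \ref{lem:five}(ii) applies to $v$.
\end{proof}

A \emph{reduction} is the inverse of an operation, when its result is minimally rigid. For the rest of this section we fix a minimally rigid graph $G=(V,E)$ with $|V|\ge4$, and a set $R\subsetneq V$. The set $R$ is either empty or induces a minimally rigid graph with at least three vertices. \emph{We assume that no reduction removes only vertices outside $R$}, and derive a contradiction. This proves (ii) and (iii) by induction, since a reduction cannot insert an edge inside $R$.

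\subsection{Blocked vertices}

If $v$ has degree $k$, then $k\ge3$ and $K(N(v))$ has rank $k-3$ over $G-v$, by \eqref{eq:glue}. Adding $k-3$ independent pairs to $G-v$ gives a minimally rigid graph. Because of (H0) and (H1), all vertices outside $R$ thus have degree at least five. We call those of degree five \emph{blocked}. Because of (X), any two disjoint pairs of neighbours of a blocked vertex $v$ are dependent over $G-v$.

For a pair $g$, let $D(g)$ be the smallest subset of $E$ whose closure contains $g$. It is $\{g\}$ if $g\in E$, and otherwise $D(g)+g$ is a circuit. For $A\subseteq E$ we have $g\in\cl(A)$ if and only if $D(g)\subseteq A$. From now on, ``edge'', ``adjacent'' and ``neighbour'' refer to $G$ unless another graph is named.

\begin{lem}\label{lem:types}
Over $G-v$, the neighbourhood of a blocked vertex $v$ has one of two forms.

\emph{Type A.} $N(v)=\{a,b,c,s,t\}$. The pairs $st,as,at,bs,bt$ are implied, the sets $\{ab,ac\}$ and $\{ab,bc\}$ are independent, and $cs,ct\in\cl(G-v+ab)$. None of $a,b,c$ is adjacent to both $s$ and $t$.

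\emph{Type B.} $N(v)=\{a,b,c,d,e\}$. The four pairs at $e$ are implied, $ab$ is parallel to $cd$, $bc$ is parallel to $ad$, and $\{ab,bc\}$ is independent.
\end{lem}

\begin{proof}
Consider the pairs of $N(v)$ that are not implied. They have rank two, and disjoint ones are parallel. They do not all contain one vertex, since the other four neighbours would form an implied clique and $G$ would be dependent. At least two of them lie outside each parallel class, since nine pairs on five vertices span the tenth.

If they pairwise intersect, they therefore form a triangle $abc$ whose pairs lie in three different classes. If two classes each contain two disjoint pairs, these four pairs form a cycle $abcd$. A pair at the fifth vertex is disjoint from a member of each class and so is implied. This is type B.

In the remaining case exactly one class contains disjoint pairs, say $ab$ and $cs$. The pairs outside this class meet both $ab$ and $cs$, and they pairwise intersect. So there are exactly two, which we may name $ac$ and $bc$. The members of the class meet both of these, and so lie among $ab,cs,ct$.

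In this case and in that of the triangle, only the last assertion of type A remains. If $a$ were adjacent to $s$ and $t$, then $G-v+ab+ac$ would be a reduction by (V). The same holds for $b$. If $c$ is adjacent to $s$ and $t$, we are in the case of the triangle, and $G-v+ac+bc$ is such a reduction.
\end{proof}

We fix a labelling as in the lemma for each blocked vertex. The \emph{centres} of $v$ are $s,t$ in type A and $e$ in type B. In type B we call $a,b,c,d$ the \emph{terminals}, $ab,bc,cd,ad$ the \emph{sides}, and $ac,bd$ the \emph{diagonals}. The pairs on any three terminals have rank two over $G-v$. In both types, three neighbours that form a clique of $\cl(G-v)$ include all the centres.

In type A, $\{v,a,b,s,t\}$ is a clique of $\cl(G-vc)$. This flat thus contains $cs$ and $ct$. It contains neither $ac$ nor $bc$, since it does not contain $vc$. Consequently, in both types,
\begin{equation}\label{eq:centre}
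vz\notin D(xz)\qquad\text{if $x$ is a centre of $v$ and $z\in N(v)-x$.}
\end{equation}

For $v$ of type B, let $D(v)$ be the union of the sets $D(g)$ over all pairs $g$ in $N(v)+v$. Put
\[
F_0(v)=\cl(D(v)-v),\quad F_1(v)=\cl(F_0(v)+ab),\quad F_2(v)=\cl(F_0(v)+ad).
\]
The flat $F_0(v)$ contains the implied pairs of $N(v)$ and equals $F_1(v)\cap F_2(v)$. The circuit of $G-v+ab+cd$ lies in $D(ab)\cup D(cd)\cup\{ab,cd\}$. Hence $F_1(v)$ contains this circuit, but neither $bc$ nor $ad$. The symmetric statement holds for $F_2(v)$.

\begin{lem}\label{lem:all}
Let $v$ be of type B, and let $g$ be a pair not containing $v$. If $D(g)$ has an edge at $v$, then $D(v)\subseteq D(g)$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:five}(i) to the circuit $D(g)+g$. If $v$ had degree four in it, three terminals would form a clique of $\cl(G-v+g)$, although their pairs have rank two over $G-v$. So $v$ has degree five, and $N(v)+v$ is a clique of $\cl(D(g))$.
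\end{proof}

The next lemma is proved in the Appendix.

\begin{lem}\label{lem:two}
Let two vertices of type B have the same centre $e$.

(i) They are not adjacent.

(ii) If all their terminals are adjacent to $e$, they share at most two terminals.
\end{lem}

\subsection{Subordinate vertices}

A blocked vertex $u$ is \emph{subordinate} to its neighbour $x$ in each of the following cases.
\begin{itemize}
\item[(S1)] $x$ is a centre of $u$.
\item[(S2)] $u$ has type B, and $x$ is a terminal that is not adjacent to the centre $e$. The vertices joined to both $x$ and $e$ in $F_0(u)$ form a clique of $F_0(u)$. They include the terminal opposite $x$, and this terminal has degree at least six.
\end{itemize}
The other neighbours of $x$ are its \emph{free} neighbours. A circuit through a non-edge $xy$ is \emph{clean at $x$} if its other pairs at $x$ are edges to free neighbours of $x$.

\begin{lem}\label{lem:clean}
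Let $xy$ be a non-edge. Suppose that

(i) $F=\cl(D(xy))$, or

(ii) $xy$ is a side of a vertex $v$ of type B, and $F$ is the flat $F_1(v)$ or $F_2(v)$ containing it.

\noindent Then $F$ contains a circuit through $xy$ that is clean at $x$.
\end{lem}

\begin{proof}
We prove (i) by induction on $|D(xy)|$, and then (ii) by the same argument. Call a pair \emph{clean} if it is spanned by $F-x$ and the edges of $F$ from $x$ to its free neighbours. We must show that $xy$ is clean.

In case (i), put $D^*=D(xy)$ and $C=D^*+xy$. In case (ii), put $D^*=D(v)$, and let $C\subseteq F$ be the circuit formed by $xy$, the opposite side and edges of $G-v$. In both cases $C-xy$ extends to a base containing all edges of $G$ in $F$. So an edge of $G$ in $\cl(C)$ belongs to $C$.

We make two observations. First, let $g$ be a pair with $D(g)\subsetneq D^*$, which in case (ii) does not contain $v$. Then $\cl(D(g))\subseteq F$; in case (ii) this is Lemma \ref{lem:all}. If $g$ is a non-edge at $x$, then $\cl(D(g))$ contains a clean circuit through $g$, by induction or by (i).

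Second, a blocked vertex $u$ with $xu\in C\cap E$ lies on no non-edge of $C$. It is not $y$, so only case (ii) needs a proof. There, say $xy=ab$ with $x=a$. The only candidate is $u=c$, which has degree at most five in $C$. Lemma \ref{lem:five}(i) would then give $ad\in F_1(v)$, which is false.

\emph{Step 1: if $xu\in C$ and $u$ is subordinate to $x$ by (S2), then $xu$ is clean.} Let $e'$ be the centre of $u$ and $c'$ the terminal opposite $x$. By the second observation and Lemma \ref{lem:all}, $D(u)\subseteq D^*$. So $D(g)\subsetneq D^*$ for all $g\in F_0(u)$. In case (ii), $e'\ne v$ because $e'$ is not adjacent to $x$, and $c'\neq v$ because of its degree.

Take a clean circuit $C'\subseteq\cl(D(xe'))\subseteq F\cap F_0(u)$ through $xe'$, and a cluster $Z$ of $\cl(C')$ containing $xe'$. All pairs of $Z$ are clean. By (S2), $Z+c'$ is a clique of $F_0(u)$, and by the first observation it is a clique of $F$. The edges $ux,ue',uc'$ belong to $F$, so $Z+c'+u$ is a clique of $F$. Thus $xu$ is spanned by $F-x$ and three pairs from $x$ to $Z$.

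\emph{Step 2.} Consider the vertices $u$ with $xu\in C$ that are subordinate to $x$ by (S1). Let $U$ be a connected component of the graph that $C$ induces on them. Let $\partial U$ be the set of vertices outside $U+x$ that have a neighbour in $U$ in the graph $C$. By Lemma \ref{lem:five}(i), each $u\in U$ forms a clique of $\cl(C)$ with its neighbours in $C$. For $uu'\in C$ inside $U$, the two cliques share $x,u,u'$. Hence $U\cup\partial U\cup\{x\}$ is a clique of $\cl(C)$.

Let $z\in\partial U$, with $uz\in C$ and $u\in U$. If $xz$ is an edge, it belongs to $C$. Since $z\notin U$, the vertex $z$ is then free or covered by Step 1. If $xz$ is not an edge, then $uz\in D^*\setminus D(xz)$ by \eqref{eq:centre}, and the first observation applies. In both cases $xz$ is clean.

Now delete each component $U$ from $C-xy$ and insert $K(\partial U+x)$. By \eqref{eq:glue}, the resulting subset of $F$ spans $xy$. All its pairs are clean, so $xy$ is clean.
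\end{proof}

\subsection{Counting degrees}

A vertex is \emph{rich} if it has at least six free neighbours or belongs to $R$. A rich vertex $x\notin R$ has at most $\deg(x)-6$ subordinate neighbours.

\begin{prop}\label{prop:A}
Every vertex of type A is subordinate to a rich vertex.
\end{prop}

\begin{proof}
Let $v$ have type A. One centre $x$ is non-adjacent to at least two of $a,b,c$, and we may assume that $a$ is one of them. Let $x'$ be the other centre.

Suppose that some $y\in\{a,b,c\}$ is adjacent to $x$, and hence not to $x'$. We claim that $y$ is not blocked, so that it is a free neighbour of $x$. Otherwise $N(y)=\{v,x,y_1,y_2,y_3\}$, and no $y_i$ is adjacent to $v$.

No pair $vy_i$ belongs to $\cl(G-vy)$. Indeed, $v$ would have degree four or five in $D(vy_i)+vy_i$. Its neighbours in this circuit would include $x$ and $x'$; for degree four, this is because three of them form a clique of $\cl(G-v)$. So $\{v,x,x',y_i\}$ would be a clique of $\cl(G-vy)$. In this flat $y$ is joined to $x,x',y_i$, and hence to $v$, which is impossible.

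By \eqref{eq:centre} and Lemma \ref{lem:types}, neither $v$ nor any $y_i$ is therefore a centre of $y$. So $y$ has type B with centre $x$. The circuit $D(x'y)+x'y$ avoids $vy$. If $y$ had degree five in it, the pairs on $y_1,y_2,y_3$ would have rank at most one over $G-y$. So $y$ has degree four, and we may assume that $\{x',x,y_1,y_2\}$ is a clique of $\cl(G-y)$. Then $y_1y_2$ is a diagonal of $y$, and the sides $vy_1,vy_2$ are independent over $G-y$. But $v$ is adjacent to $x$ and $x'$, which makes these sides parallel. The claim follows.

For $y\in\{a,b,c\}$, let $C_y\subseteq\cl(D(xy))$ be a circuit through $xy$ that is clean at $x$, or $\{xy\}$ if $xy$ is an edge. Put
\[
F'=\cl(C_a\cup C_b)\subseteq\cl(G-v),\qquad F=\cl(C_a\cup C_b\cup C_c)\subseteq\cl(G-vc).
\]
Suppose that $x$ has at most five free neighbours, so that Lemma \ref{lem:vertex} applies at $x$ to both flats. If $xc$ is an edge, then $xb$ is not, and $F\subseteq\cl(G-v)$. The pairs $xa,xb$ lie in different clusters, neither of which contains $c$. This contradicts the lemma.

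If $xc$ is not an edge, $F$ has two clusters $Z\ni a$ and $X\ni c$ at $x$, and no bare pair there. The cluster $X$ contains neither $a$ nor $b$, so $b\in Z$. In $F'$, the pair $xa$ lies in a cluster that does not contain $b$. Either $xb$ is the only bare pair at $x$, or it lies in a second cluster. By Lemma \ref{lem:vertex}, at least four free neighbours occur in $C_a\cup C_b$. Each is $b$ or lies in a cluster of $F'$ that contains $xa$ or $xb$. So all of them belong to $Z$, contrary to Lemma \ref{lem:vertex}(ii).
\end{proof}

For a vertex $e$, let $B(e)$ be the set of vertices of type B with centre $e$ that are subordinate to no rich vertex. Put $T(e)=N(e)\setminus B(e)$. If $B(e)$ is not empty, then $e$ is not rich, and in particular $e\notin R$. We call $v\in B(e)$ \emph{exceptional} if $|T(e)|\le5$.

\begin{prop}\label{prop:star}
The terminals of an exceptional vertex are adjacent to its centre.
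\end{prop}

\begin{proof}
Let $v\in B(e)$ be exceptional, write $F_i=F_i(v)$, and suppose that $ea$ is not an edge. We show that $v$ is subordinate to $a$ and that $a$ is rich, which contradicts $v\in B(e)$.

Let $L$ be the set of vertices $y\notin B(e)$ with $ey\in F_0$. It contains the terminals, by Lemma \ref{lem:two}(i). For each $y\in L$, take the edge $ey$ or a circuit through $ey$ in $F_0$ that is clean at $e$. All edges at $e$ so chosen go to $T(e)$, so Lemma \ref{lem:vertex} applies to the flat spanned by these choices.

This flat has a cluster containing $ea$. Two clusters at $e$ would cover $N(v)$ and share two vertices, although $K(N(v))$ has rank two over $F_0$. So there is one cluster, and there are at most two bare pairs at $e$. The cluster contains no side. It therefore contains $a$ and $c$, and the bare pairs are $eb$ and $ed$. Let $Z$ be the cluster of $F_0$ containing it. Then $L\subseteq Z\cup\{b,d\}$.

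Now let $u\in B(e)$ with $eu\in F_0$. Since $u\notin N(v)+v$, Lemma \ref{lem:all} gives $D(u)\subseteq D(v)$. For a terminal $y$ of $u$ we have $y\notin B(e)$ and $D(ey)\subsetneq D(v)$. So $ey\in F_0$, by Lemma \ref{lem:all} again, and $y\in L$. Thus $u$ is joined in $F_0$ to $e$ and to two other vertices of $Z$, and $u\in Z$. All $F_0$-neighbours of $e$ therefore lie in $Z\cup\{b,d\}$, and
\begin{equation}\label{eq:Z}
\text{every vertex joined to both $a$ and $e$ in $F_0$ belongs to $Z$.}
\end{equation}
In $F_1$, the vertex $c$ lies in a cluster containing $Z$ and in another containing $d$. As $F_1$ is spanned by $D(v)-v+ab$, Lemma \ref{lem:vertex} shows that $c$ has degree at least five in $G-v$. So $v$ is subordinate to $a$ by (S2).

Suppose that $a$ has at most five free neighbours. Take circuits $C_0,C_1,C_2$ through $ae,ab,ad$ respectively, clean at $a$ and with $C_i\subseteq F_i$. Let $Z_0$ be a cluster of $\cl(C_0)$ containing $ae$. It lies in $Z$ by \eqref{eq:Z}, and it contains at least two free neighbours of $a$ by Lemma \ref{lem:vertex}.

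The flat $\cl(C_0\cup C_1)$ has clusters $Z_1\supseteq Z_0$ and $X_1\ni a,b$. Since $bc\notin F_1$, the vertex $b$ is not joined in $F_1$ to three vertices of $Z_1$. So the two clusters are distinct. By Lemma \ref{lem:vertex}, $a$ has five free neighbours, all in $Z_1\cup X_1$, and the clusters share a second vertex. This vertex must be $e$, because $be\in F_1$. The same argument gives $Z_2$ and $X_2\ni a,d,e$.

Each of $Z_1,Z_2$ contains at most three free neighbours of $a$, and they have at least two in common. So some free neighbour $u\ne e$ lies in $X_1\cap X_2$. Then $ua,ue\in F_1\cap F_2=F_0$, and $u\in Z$ by \eqref{eq:Z}. Now $b$ is joined in $F_1$ to $a,e,u\in Z$. This gives $bc\in F_1$, a contradiction.
\end{proof}

\begin{prop}\label{prop:twin}
If $v\in B(e)$ is exceptional, then $B(e)=\{v\}$ and $e$ has degree six. Moreover, one diagonal of $v$ is a non-edge that is implied over $G-v$.
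\end{prop}

\begin{proof}
Each member of $B(e)$ has its four terminals in $T(e)$, which has at most five elements. By Lemma \ref{lem:two}(ii), $B(e)=\{v\}$. So $e$ has degree five or six.

Put $G_0=G-v-e$, and split the six pairs of terminals into three perfect matchings. Each matching $\{g,h\}$ is dependent over $G-v$. No circuit of $G-v+g+h$ passes through $e$, since by Lemma \ref{lem:five}(i) three terminals would form a clique of its closure. So each matching is already dependent over $G_0$.

On the other hand, the nine edges at $v$ or $e$ inside $N(v)+v$ are independent over $G_0$. Hence $K(\{a,b,c,d\})$ has rank at least $9-6=3$ over $G_0$. It follows that any triangle of terminals with no pair in $\cl(G_0)$ is independent over $G_0$ and spans all six pairs. Such a triangle exists, since the two diagonals cannot both lie in $\cl(G_0)$. If $e$ has degree five, adding it to $G_0$ is a reduction by (T1).

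So $e$ has a sixth neighbour $f$, and $K(T(e))$ has rank four over $G_0$. For some terminal $x$, the pair $xf$ is therefore not spanned by $G_0$ and the pairs of terminals. If no diagonal were implied, adding $xf$ and the triangle on the other three terminals to $G_0$ would be a reduction by (T2). So a diagonal, say $ac$, is implied. If it were an edge, the edges $ac,ae$ would make $G-v+ab+ad$ a reduction by (V).
\end{proof}

For each exceptional vertex we choose such a diagonal, and call its two ends the \emph{sponsors} of the vertex.

\begin{prop}\label{prop:sponsor}
A sponsor of $m\ge1$ exceptional vertices has at least $6+m/2$ free neighbours.
\end{prop}

\begin{proof}
Let $a$ be a sponsor of $v_1,\dots,v_m$, with centres $e_i$ and diagonals $ac_i$. The $2m$ vertices $v_i,e_i$ are distinct neighbours of $a$. They are free: $e_i$ has degree six, and (S2) fails for $v_i$ because $ae_i$ is an edge.

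Choose $i$ with $D(ac_i)$ minimal under inclusion. This set has no edge at any $v_j$, since otherwise $D(ac_j)\subsetneq D(v_j)\subseteq D(ac_i)$. Nor does it have an edge at any $e_j$. Such a vertex would have degree at most five in the circuit $D(ac_i)+ac_i$, and three terminals of $v_j$ would form a clique of $\cl(G-v_j)$. A clean circuit through $ac_i$ in $\cl(D(ac_i))$ thus provides three further free neighbours. If $m\ge2$, we have $2m+3\ge6+m/2$.

Let $m=1$ and drop the indices. Take circuits $C_0\subseteq F_0(v)$ through $ac$ and $C_1\subseteq F_1(v)$ through $ab$, both clean at $a$. It suffices to show that $C_0\cup C_1+ae$ has six edges of $G$ at $a$, since $av$ is a seventh.

Suppose that it has at most five. By Lemma \ref{lem:vertex}, its closure has two clusters $Z\ni c$ and $X\ni b$ at $a$. They share a second vertex, and $e\in Z\cup X$. Since $eb,ec\in F_1(v)$ and $bc\notin F_1(v)$, the shared vertex is $e$. So $e$ lies in two clusters of $F_1(v)$ that contain $a$, and the edge $ed$ lies in neither. This contradicts Lemma \ref{lem:vertex}, because $e$ has degree at most five in $D(v)-v+ab$.
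\end{proof}

We can now complete the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of (ii) and (iii)]
Give exactly one unit to each blocked vertex $v$, as follows. If $v$ is subordinate to a rich vertex, one such vertex pays the unit. Otherwise $v\in B(e)$ for some $e$, by Proposition \ref{prop:A}. If $|T(e)|\ge6$, then $e$ pays. If $v$ is exceptional, each of its sponsors pays one half.

Any vertex $x\notin R$ that pays something pays at most $\deg(x)-6$. For a rich vertex this follows from the definition and Proposition \ref{prop:sponsor}. A vertex that is not rich is not a sponsor, and pays $|B(x)|=\deg(x)-|T(x)|$ with $|T(x)|\ge6$. If $p$ is the total paid by $R$, we obtain
\[
\sum_{x\notin R}(6-\deg x)\le p.
\]
If $R=\varnothing$, the left side is $12$ and $p=0$. This contradiction proves (ii).

Let $R\ne\varnothing$. Exactly $3|V\setminus R|$ edges meet $V\setminus R$, so the left side is the number of edges between $R$ and $V\setminus R$. The inequality forces every vertex outside $R$ to have at most one neighbour in $R$, and to be subordinate to that neighbour if there is one.

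Choose a non-edge $xy$ with $x\in R$, $y\notin R$ and $D(xy)$ minimal, and put $C=D(xy)+xy$. The edges of $D(xy)$ leaving $R$ meet at least one vertex $w\in R$ that is not adjacent to $y$. Otherwise they would meet $R$ in at most one vertex, different from $x$, and could not fix the distance from $x$ to $y$.

Consider the edges $wu\in C\cap E$ with $u\notin R$. If some $u$ were subordinate to $w$ by (S2), its centre $e\notin R$ would satisfy $D(we)\subsetneq D(u)\subseteq D(xy)$, contrary to minimality. So (S1) holds for all of them. Form $U$ and $\partial U$ as in Step 2 of Lemma \ref{lem:clean}, with $w$ in place of $x$. A vertex $z\in\partial U$ lies outside $R$ and satisfies $wz\in\cl(C)$. If $wz$ is an edge, then $z\in U$. If it is not, then $D(wz)\subsetneq D(xy)$ by \eqref{eq:centre}. Both are impossible, so $\partial U$ is empty. Then $w$ separates $U$ from $y$ in the circuit $C$, a contradiction.
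\end{proof}

A construction sequence has at most $|V|-3$ steps, and is checked by looking only at adjacencies. One can also be found in deterministic polynomial time: at each step there are $O(|V|)$ inverse operations, and each can be tested by the algorithm of \cite{DT}.

\section{Construction of Persistent 3D Formations}\label{sec:pers}

\subsection{Minimally persistent formations}

A \emph{directed operation} is one of the six operations, applied when the deleted edges have distinct tails. Each of these tails receives one edge directed towards a new vertex. The other new edges leave the new vertices, three from each. For (T1) and (T2), we direct $av,bv,ce,ve$ from the first vertex to the second, and in (T2) the tail of $df$ is directed towards $e$. Every existing agent keeps its number of DOFs.

As in \cite{HFYAB}, an \emph{edge reversal} changes the direction of an edge whose head has a DOF. The argument on reversals below is the one used there for the plane.

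\begin{thm}\label{thm:pers}
A directed graph with at least three vertices is minimally persistent in $\R^3$ if and only if it can be built from an acyclic triangle by directed operations and edge reversals. All graphs in such a sequence are minimally persistent.
\end{thm}

\begin{proof}
Each step preserves minimal rigidity and keeps all out-degrees at most three. It thus preserves minimal persistence.

We next show that edge reversals connect any two minimally persistent orientations of one graph. Let $A$ be the set of edges whose current direction is not the desired one. If $A$ is non-empty and acyclic, it has an edge whose head is left by no edge of $A$. This head has a DOF, and the edge can be reversed.

Suppose that $A$ has a directed cycle. The $k\ge3$ vertices reachable from it are left by at most $3k-6$ edges, so one of them has a DOF. Take a shortest path from the cycle to such a vertex, and reverse its edges starting from the last. This brings a DOF to the cycle. Reverse the cycle edge by edge in the same way, and then restore the path. In both cases $A$ has decreased.

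We conclude by induction on the number of vertices. By Theorem \ref{thm:main}, a minimally rigid graph other than a triangle comes from a smaller one $G'$ by an operation. Orient the at most four edges to be deleted so that their tails are distinct. A set of $k\ge3$ vertices can still be left by at least $3k-4$ edges and spans at most $3k-6$. A set of two vertices can be left by at least four and spans at most one. By Hall's theorem, the orientation extends to $G'$ with all out-degrees at most three. Build this orientation, apply the directed operation, and finish by edge reversals.
\end{proof}

\subsection{Meta-formations}

The rigidity condition of Theorem \ref{thm:source} can now be replaced by a construction. For each meta-vertex $G_i$, choose any minimally rigid spanning subgraph $G_i'$, with $G_i'=K(V(G_i))$ if $G_i$ has at most two vertices.

\begin{thm}
A merging $\bigcup G_i\cup E_M$ with at least three vertices is an edge-optimal persistent merging in $\R^3$ if and only if

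(i) the edges of $E_M$ leave local DOFs, and

(ii) the undirected graph $\bigcup G_i'\cup E_M$ can be built from a triangle by the six operations.

\noindent If $G_1$ has at least three vertices, the construction in (ii) can instead be required to start from $G_1'$ and to delete none of its edges.
\end{thm}

\begin{proof}
The graph in (ii) has the same closure as the merging. It has $3|V|-6$ edges exactly when $|E_M|=6n_3+5n_2+3n_1-6$. The result follows from Theorems \ref{thm:source} and \ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that six local operations build all generically minimally rigid graphs in three dimensions, and that with edge reversals they build all minimally persistent ones. We do not know whether the list is minimal. The operations (T1) and (T2) are used only in Proposition \ref{prop:twin}, and the four classical operations might suffice.

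Two limitations concern formations. Our intermediate graphs are persistent, but an edge reversal may create a second leader, so we do not claim that they are structurally persistent in the sense of \cite{YHFAB}. Also, our construction of a merging protects one meta-vertex and inserts the agents of the others one or two at a time. It remains to find operations that insert whole meta-vertices.

\appendix
\section{Proof of Lemma \ref{lem:two}}

In both parts, $G_0$ is obtained from $G$ by deleting the two vertices. Ranks and implied pairs are taken over $G_0$, and $\sg A$ denotes $\cl(G_0\cup A)$. All terminals that remain in $G_0$ are joined to $e$ in $\cl(G_0)$. In (ii) this is assumed. In (i), if the two vertices are adjacent, it follows from Lemma \ref{lem:all}. Any four of these terminals thus satisfy the \emph{five-pair rule}: five of their six pairs span the sixth.

\begin{proof}[Proof of (i)]
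Suppose that $v$ and $u$ are adjacent, with terminals $u,b,c,d$ and $v,b',c',d'$ in cyclic order. Put $S=\{b,c,d\}$ and $S'=\{b',c',d'\}$. These six vertices are distinct, except that $c=c'$ is possible. Both $K(S)$ and $K(S')$ have rank at least two, and among their pairs only $bd$ and $b'd'$ can be implied. Since $G-v+bc+cd$ is independent and contains four edges at $u$,
\begin{equation}\label{eq:not}
K(S')\not\subseteq\sg{bc,cd}.
\end{equation}

Apply Lemma \ref{lem:five}(i) to $u$ in the circuit of $G-v+ub+cd$. If $u$ has degree four, there is a pair $P_b\subset S'$ with $K(P_b+b)\subseteq\sg{cd}$. If it has degree five, then
\begin{equation}\label{eq:plane}
\sg{K(S')}\ \text{has rank two and contains $cd$ and $K(S'+b)$.}
\end{equation}
The same alternative holds with $b,d$ exchanged. By \eqref{eq:not}, statement \eqref{eq:plane} implies $bc\notin\sg{K(S')}$, so the degree is not five in both circuits. Up to exchanging $b$ and $d$, one of the following therefore holds.
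\begin{itemize}
\item[(I)] $b'd'$ is implied, $db',dd'\in\sg{bc}$, and $bc\notin\sg{bb',bd'}$.
\item[(II)] There are distinct pairs $P_b,P_d\subset S'$, neither implied, with $K(P_b+b)\subseteq\sg{cd}$ and $K(P_d+d)\subseteq\sg{bc}$.
\end{itemize}
Indeed, if \eqref{eq:plane} holds, then $P_d\in\sg{bc}\cap\sg{K(S')}$ is implied, which gives (I). If both pairs exist and (II) fails, we may assume that $P_d=b'd'$ is implied. Then either $P_b=P_d$, which gives (I), or $P_b$ is parallel to $cd$ and the five-pair rule gives \eqref{eq:plane}.

In case (I), $db'$ and $dd'$ are not both implied, as the clique $\{e,b',d'\}$ would give $ud\in\cl(G-v)$. Likewise $bb'$ and $bd'$ are not both implied. In case (II), $K(S')$ has rank three by \eqref{eq:not}. Exchanging $u$ and $v$ gives alternatives (I$'$) and (II$'$), the latter with pairs $P_{b'},P_{d'}\subset S$. By symmetry, three combinations remain.

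\emph{(I) and (I$'$).} We may assume that $bd$ is implied and $bd',dd'\in\sg{b'c'}$. If $dd'$ is implied, the five-pair rule on $b,d,b',d'$ gives $bc\in\sg{db'}\subseteq\sg{bb',bd'}$. Otherwise $\sg{b'c'}=\sg{dd'}=\sg{bc}$. This flat contains $bd'$, and by the same rule it contains $bb'$. So $\sg{bb',bd'}=\sg{bc}$. Both conclusions contradict (I).

\emph{(I) and (II$'$).} The pairs $bc,cd,bd$ are independent, and $P_{b'},P_{d'}$ span $K(S')$. By \eqref{eq:not} we may assume that $P_{d'}=bd$, so that $bd',dd'\in\sg{bd}$. Then $dd'$ is implied, and $db'$ is parallel to $bc$. This excludes $P_{b'}=cd$. So $P_{b'}=bc$ and $bb'\in\sg{bc}$, and by (I) the pair $bb'$ is implied. The five-pair rule now gives $db'\in\sg{bd}$, a contradiction.

\emph{(II) and (II$'$).} By symmetry we may assume that $P_b=c'd'$. Then $P_{b'}=cd$, and $c\ne c'$ because $bc\notin\sg{cd}$. Write $P_d=b'z$ with $z\in\{c',d'\}$. The flat $\sg{bc,cd}$ contains the triangles $bc'd'$, $b'cd$ and $b'dz$. By the five-pair rule it contains $cz$, and then $bd$. But $K(S)$ has rank three.
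\end{proof}

\begin{proof}[Proof of (ii)]
Let $v,v'$ have sets of terminals $Q,Q'$ with $|Q\cap Q'|\ge3$. By (i) they are not adjacent, so $K(Q)\cup K(Q')$ has rank four.

Each perfect matching $\{g,h\}$ of $Q$ is dependent over $G-v$. If it is independent over $G_0$, a circuit of $G-v+g+h$ passes through $v'$. By Lemma \ref{lem:five}(i), the neighbours of $v'$ in this circuit include at most two vertices of $Q$. They are therefore $e$ and a triple $\tau\subset Q'$ that is not contained in $Q$, and $K(\tau)\subseteq\sg{g,h}$. Since $K(\tau)$ has rank at least two,
\begin{equation}\label{eq:tau}
\sg{g,h}=\sg{K(\tau)}.
\end{equation}
If $Q=Q'$, all three matchings are thus dependent, and the total rank is at most three. So $Q=\{a,b,c,d\}$, in cyclic order, and $Q'=\{a,b,c,f\}$.

Each side at $d$ is either parallel to its opposite side or covered by \eqref{eq:tau}. Hence $ad,cd\in\sg{K(Q')}$, and by the five-pair rule $K(Q')$ has rank four. By symmetry so has $K(Q)$. Any five pairs of $Q$, or of $Q'$, therefore contain exactly one circuit.

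It follows that two matchings of $Q$ are independent and that their triples are different. These two triangles are dependent and have five pairs in all. So their common pair, which contains $f$, is implied. By symmetry a pair of $Q$ at $d$ is implied, and this can only be the diagonal $bd$. Any four of the other five pairs of $Q$ are then independent.

The independent matchings are thus $\{ab,cd\}$ and $\{bc,ad\}$, and their triples must be $\{a,b,f\}$ and $\{b,c,f\}$ respectively. So $bf$ is implied, $af\in\sg{ab,cd}$ and $cf\in\sg{bc,ad}$. The same argument for $v'$ gives $\sg{ab,cf}=\sg{ab,ad}$ and $\sg{bc,af}=\sg{bc,cd}$. Intersecting these flats, we find $af\in\sg{cd}$ and $cf\in\sg{ad}$.

The flat $\sg{bc,cd,ad}$ therefore contains $df$, by the five-pair rule on $b,c,d,f$. It then contains $ac$, by the rule on $a,c,d,f$. This contradicts the independence of $ac,bc,cd,ad$.
\end{proof}

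\end{document}
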